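# A Short Proof of the Causal Procurement Theorem for Batteries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shetty, Poolla and Varaiya showed that the least cost of buying batteries to causally cover a Minkowski sum of battery signals is the value of a linear program with two constraints. We give a shorter proof. Both constraints follow from one explicit pair of signals. Their sufficiency follows from a one-step argument that interpolates between four ordered vectors. The batteries are never sorted, classified or split, and the required horizon is explicit. We also record two conditions that the original proof uses implicitly, and show that the statement is false if either is simply dropped.

## I. Introduction

A grid operator buys storage before it knows the imbalance that the storage must absorb. It then divides each sample of the imbalance among the batteries without seeing later samples. A fleet that could serve every signal in hindsight may therefore fail in real time.

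How much storage is enough? Li, Shetty, Poolla and Varaiya [1, Theorem 3] answered this question exactly when the demand set is the Minkowski sum of the unit batteries and their total capacity is at most twice their total rate. This is the main exact result of [1], and it determines the price of causality for these fleets. The purpose of this paper is to prove it more simply.

### A. Our Contribution

The proof in [1] has two parts. For necessity, it builds two priority policies to produce a pair of hard signals, uses a further signal for the rate constraint, and applies an inequality checked by cases. For sufficiency, it sorts the batteries into three classes, stacks blocks of capacity in a three-battery example, and reduces the general case to that example by merging and splitting batteries. We replace both parts.

- **Necessity.** Two straight-line schedules give two signals, and these give both constraints. They also give the explicit threshold $T_0=\lceil\max_i C_i/r_i\rceil$, where $C_i$ and $r_i$ are the capacity and rate of battery $i$.
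- **Sufficiency.** One chain of three vector inequalities produces the next state from the current one. All batteries are treated alike.
- **Scope.** The proof in [1] needs $r_i\le C_i$ and an initial state that fits its block policy, such as the empty fleet. Neither condition appears in the printed statement, which can fail without either one. Our proof covers every case to which the original argument applies.

The proofs use no outside result beyond the intermediate value theorem.

### B. Related Work

The procurement problem and the price of causality are due to Li, Shetty, Poolla and Varaiya [1], [2]. Our comparisons refer to the arXiv version of [1], and we know of no different proof of its storage theorem. We keep two of its ideas: testing a policy on signals that differ only in their last sample, and using only $\min(2r_i,C_i)$ of the capacity of each unit battery.

Other work asks when a fleet can be dispatched causally. Madjidian *et al.* [3] study the trade-offs in emulating a battery with deferrable loads. Zachary *et al.* [4] give a unified account of an optimal non-anticipatory policy for fleets that only discharge. Elsaadany and Almassalkhi [5] obtain realizable aggregate models for fleets with a common power-to-energy ratio.

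Apart from [1], the closest work is that of Appino *et al.* [6]. They call a state a *consistent dispersion* if the fleet can make every one-step move allowed by its summed limits, and they dispatch by maintaining this property. Our invariant is an explicit form of that notion, and we borrow the name. For batteries with constant symmetric limits, their Assumption 2 requires each capacity to be at least twice the rate. The opposite regime is needed here, and we use none of their results.

Section II describes the model, Section III states the theorem, and Section IV examines its hypotheses. Section V concludes. All proofs are in the Appendix.

### C. Notation

We write $[N]=\{1,\dots,N\}$, and $\oplus$ for the Minkowski sum. The *total* of $v\in\mathbb R^N$ is $\sigma(v)=\sum_i v_i$. Inequalities, maxima and minima of vectors are entrywise. Two vectors $u,v$ are *comparable* if $u\le v$ or $v\le u$. The *broken line* through a list of vectors is the union of the segments joining consecutive ones.

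## II. Optimal Battery Procurement

### A. Problem Setup

There are $N$ unit batteries and $T$ periods. Battery $i$ has rate $r_i>0$, capacity $C_i$, price $\pi_i$ and initial charge $x_i^0=\theta_iC_i$, where $0\le\theta_i\le1$. Its set of feasible signals is

$$
S_i=\Big\{s\in\mathbb R^T:\ |s^t|\le r_i,\ \ 0\le x_i^0+\sum_{k=1}^t s^k\le C_i\ \ \text{for all } t\in[T]\Big\}.
$$

Buying $\alpha_i\ge0$ units provides the set $\alpha_iS_i$. This is a battery with rate $\alpha_ir_i$, capacity $\alpha_iC_i$ and initial charge $\alpha_ix_i^0$.

**Assumption 1.** $r_i\le C_i$ for all $i\in[N]$.

No battery can move more than $C_i$ in one period, so replacing $r_i$ by $\min(r_i,C_i)$ does not change $S_i$. The proof in [1] makes this assumption when it partitions the batteries into the classes $C_i=r_i$, $r_i<C_i<2r_i$ and $C_i\ge2r_i$.

### B. Procurement under Causality

Let $E\subset\mathbb R^T$ be the set of possible demand signals.

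**Definition 1.** A mix $\alpha\ge0$ is *adequate* if there are maps $\phi_i:E\to\alpha_iS_i$ such that $\sum_i\phi_i(e)=e$ for all $e\in E$, and each sample $\phi_i^t(e)$ depends only on $e^1,\dots,e^t$.

The causal procurement cost $J^{**}$ is the minimum of $\sum_i\alpha_i\pi_i$ over adequate mixes.

## III. The Exact Causal Cost

The linear program of [1] is

$$
\min_{\alpha\ge0}\ \sum_{i=1}^N\alpha_i\pi_i \tag{1}
$$

subject to

$$
\sum_{i=1}^N\alpha_ir_i\ \ge\ \sum_{i=1}^N r_i, \tag{2a}
$$

$$
\sum_{i=1}^N\alpha_i\min(2r_i,C_i)\ \ge\ \sum_{i=1}^N C_i. \tag{2b}
$$

**Theorem 1** (cf. [1, Theorem 3]). *Let Assumption 1 hold. Suppose that $\sum_iC_i\le2\sum_ir_i$ and $E=S_1\oplus\cdots\oplus S_N$. Let $T>T_0=\lceil\max_iC_i/r_i\rceil$.*

*(a) For any initial charges, every adequate mix satisfies (2).*

*(b) If the batteries start empty, every $\alpha\ge0$ that satisfies (2) is adequate. Hence $J^{**}$ is the optimal value of (1)–(2).*

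Appendix A contains the whole proof. Proposition 2 below extends part (b) to other initial charges by the same argument.

**Remark 1.** For an empty start, the theorem already holds for $T\ge\max(2,T_0)$. The proof uses the horizon only to reach the states $C-r$ and $\lambda r$, with $0\le\lambda\le1$, in $T-1$ equal steps. From $0$, these steps respect the rates whenever $T\ge2$ and $C\le Tr$. This includes the numerical example of [1], where $C=(1,3)$, $r=(1,1)$ and $T=3$. Our two signals are then $(1,1,2)$ and $(1,1,-2)$.

## IV. The Role of the Hypotheses

### A. Two Counterexamples

The statement printed in [1] restricts neither the initial charges nor the individual rates. Some restriction on each is unavoidable.

**Proposition 1.** *There are instances with $\sum_iC_i\le2\sum_ir_i$ and $E=S_1\oplus\cdots\oplus S_N$ of each of the following kinds.*

*(a) Assumption 1 holds and $0<\theta_i<1$ for all $i$, but $J^{**}$ exceeds the value of (1)–(2) for every $T$.*

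*(b) The batteries start empty and Assumption 1 fails, and $J^{**}$ is below the value of (1)–(2) for every $T$.*

The instances are given in Appendix B.

### B. Other Initial Charges

For a mix $\alpha\ge0$, define the purchased rates $\rho$ and the working capacities $c$ by

$$
\rho_i=\alpha_ir_i,\qquad c_i=\alpha_i\min(2r_i,C_i).
$$

Assumption 1 gives $\rho\le c\le2\rho$, that is,

$$
0\le c-\rho\le\rho\le c. \tag{3}
$$

**Definition 2.** A vector $y$ with $0\le y\le c$ is *consistent* if it is comparable with both $c-\rho$ and $\rho$.

**Proposition 2.** *Keep the hypotheses of Theorem 1, with any initial charges, and let $\alpha\ge0$ satisfy (2). Then $\alpha$ is adequate if some consistent $y^0$ satisfies*

$$
y_i^0\le\alpha_ix_i^0,\qquad c_i-y_i^0\le\alpha_i(C_i-x_i^0)\qquad\text{for all } i\in[N], \tag{4a}
$$

$$
\sigma(y^0)\ge\sigma(x^0),\qquad \sigma(c-y^0)\ge\sigma(C-x^0). \tag{4b}
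$$

*In particular, (1)–(2) gives $J^{**}$ when the batteries all start full or all start half full. It also gives the optimal cost for arbitrary $\theta$ if the operator may choose the initial charges of the batteries it buys.*

The proof is in Appendix C.

**Remark 2.** Proposition 2 includes every initial state to which the block argument of [1] applies. That argument fills blocks in a fixed order, so its states form an increasing path from $0$ through $c-\rho$ and $\rho$ to $c$. All these states are consistent. The argument needs the purchased fleet to start on this path, with enough charge and headroom for the demand. This is condition (4b) with $y_i^0=\alpha_ix_i^0$, and (4a) is then automatic.

## V. Conclusion

We have reduced the storage theorem of [1] to two facts. Two signals in $E$ share a history and end a distance $\sum_iC_i$ apart. From a consistent state, every move allowed by the summed limits can be made so as to end in another consistent state. For arbitrary prescribed initial charges, the linear program remains a lower bound but need not be exact, and we do not determine $J^{**}$ in that generality.

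## Appendix

### A: Proof of Theorem 1

Write $R=\sigma(r)$ and $Q=\sigma(C)$, so that $R\le Q\le2R$.

**(a) Necessity.** Put $\lambda=(Q-R)/R\in[0,1]$. Move the charges of the unit batteries along each of the two schedules

$$
x^0\ \longrightarrow\ C-r\ \longrightarrow\ C,
\qquad\qquad
x^0\ \longrightarrow\ \lambda r\ \longrightarrow\ 0,
$$

taking the first arrow in $T-1$ equal steps and the second in one step. All states lie between $0$ and $C$. No step changes battery $i$ by more than $r_i$, because $C_i/(T-1)\le r_i$. Summing the steps over the batteries therefore gives two signals $e,\bar e\in E$. Since $\sigma(C-r)=\sigma(\lambda r)=Q-R$, the signals agree before time $T$, and

$$
e^T=R,\qquad \bar e^T=R-Q.
$$

Let $\alpha$ be adequate, with maps $\phi_i$. Then $R=\sum_i\phi_i^T(e)\le\sum_i\alpha_ir_i$, which is (2a).

By causality, purchased battery $i$ has the same charge at time $T-1$ under both signals. Its two final charges lie in $[0,\alpha_iC_i]$, so its two final samples differ by at most $\alpha_iC_i$. By the rate limit, they also differ by at most $2\alpha_ir_i$. Hence

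$$
Q=e^T-\bar e^T=\sum_i\big(\phi_i^T(e)-\phi_i^T(\bar e)\big)\le\sum_i\alpha_i\min(2r_i,C_i),
$$

which is (2b).

**(b) Sufficiency.** Take $\rho$ and $c$ as in Section IV-B. The constraints (2) say that $R\le\sigma(\rho)$ and $Q\le\sigma(c)$. For $e\in E$, put $z^0=0$ and $z^t=z^{t-1}+e^t$. Summing the constraints of the unit batteries gives

$$
0\le z^t\le\sigma(c),\qquad |z^t-z^{t-1}|\le\sigma(\rho). \tag{5}
$$

Starting from $y^0=0$, we construct consistent states $y^t$ with total $z^t$.

Given $y=y^{t-1}$, let

$$
\ell=\max(y-\rho,\,0),\qquad u=\min(y+\rho,\,c).
$$

Since $y$ is comparable with $\rho$, the vector $\ell$ equals $y-\rho$ or $0$. Since $y$ is comparable with $c-\rho$, the vector $u$ equals $y+\rho$ or $c$. Thus (5) gives $\sigma(\ell)\le z^t\le\sigma(u)$. Moreover, $0\le y\le c$ and (3) give

$$
\ell\ \le\ c-\rho\ \le\ \rho\ \le\ u. \tag{6}
$$

By the intermediate value theorem, the broken line through these four vectors has a point with total $z^t$. Let $y^t$ be the first such point. By (6), it lies between $\ell$ and $u$ and is comparable with $c-\rho$ and $\rho$. So $y^t$ is consistent, and $-\rho\le y^t-y^{t-1}\le\rho$.

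Set $\phi_i^t(e)=y_i^t-y_i^{t-1}$. These samples sum to $e^t$, depend only on $e^1,\dots,e^t$, and obey the rate limits. The charge of battery $i$ is $y_i^t\in[0,c_i]\subseteq[0,\alpha_iC_i]$. Hence $\alpha$ is adequate. With part (a), the adequate mixes are exactly the feasible points of (1)–(2). ∎

### B: Proof of Proposition 1

In both instances, $N=2$, $C=(1,1)$ and $\pi=(1,3)$.

(a) Take $r=(1,1)$ and $\theta=(1/4,3/4)$. Both constraints in (2) read $\alpha_1+\alpha_2\ge2$, so the program has value $2$. Emptying both unit batteries at once shows that $(-1,0,\dots,0)\in E$. Serving this signal requires $\alpha_1/4+3\alpha_2/4\ge1$, so $J^{**}\ge4$.

(b) Take $r=(1,3)$ and $\theta=(0,0)$. Constraint (2a) reads $\alpha_1+3\alpha_2\ge4$, so the program has value at least $4$. But $S_1=S_2$, so $E=2S_1$ by convexity. The mix $(2,0)$ is therefore adequate, and $J^{**}\le2$. ∎

### C: Proof of Proposition 2

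For $e\in E$, put $z^0=\sigma(y^0)$ and $z^t=z^{t-1}+e^t$. The partial sums of $e$ lie in $[-\sigma(x^0),\,\sigma(C-x^0)]$, so (4b) and (2a) give (5). Run the construction of Appendix A, part (b), from $y^0$. The allocation is again causal, sums to $e$ and obeys the rate limits. The charge of battery $i$ is now $\alpha_ix_i^0+y_i^t-y_i^0$. It lies in $[0,\alpha_iC_i]$ by (4a) and $0\le y_i^t\le c_i$. Hence $\alpha$ is adequate.

If all $\theta_i$ equal a common value $\vartheta\in\{1/2,1\}$, take $y^0=\vartheta c$. This vector is consistent by (3), since $c/2$ is the midpoint of $c-\rho$ and $\rho$. Conditions (4) follow from $c_i\le\alpha_iC_i$ and $\sigma(c)\ge\sigma(C)$. Theorem 1(a) supplies the converse.

Finally, suppose that the operator chooses the initial charges of the purchased batteries. Start them at the point $y^0$ with total $\sigma(x^0)$ on the broken line through the four vectors in (3). This point is consistent and satisfies (4b), so the construction applies, and the charges are the $y^t$ themselves. The converse still holds, because the proof of Theorem 1(a) never uses the initial charges of the purchased batteries. ∎
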